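# Sample Complexity of Stochastic LQR with Multiplicative Noise via Weighted Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the guarantee of Coppens and Patrinos [1] for Linear Quadratic Regulation under multiplicative noise. It states that a controller designed from a covariance estimated with $N$ samples is suboptimal by $\mathcal O(1/N)$. We recover their three explicit bounds with the same constants and one hypothesis fewer. The proof treats a step of dynamic programming as a least-squares problem in which the covariance affects only the weight. Its tools are one completion of squares and the ordering of symmetric matrices. The same view also gives the rate directly, with a constant that does not depend explicitly on the dimensions.

## I. INTRODUCTION

A basic question in learning control is how much performance is lost when an estimated model is treated as exact. For the Linear Quadratic Regulator (LQR) with unknown transition matrices, Mania, Tu and Recht [2] showed that the loss is quadratic in the estimation error. Coppens and Patrinos [1] proved the counterpart for multiplicative noise with unknown covariance. They later extended it to identification from trajectories and distributionally robust synthesis [3]. Markov jump systems are treated in [4].

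The difficult step in such results is the perturbation of the Riccati equation. Following Konstantinov et al. [5], the proof in [1] inverts the linear part of the equation and applies Brouwer's theorem. The remainders are estimated in an appendix, through repeated use of the matrix inversion lemma and inequalities involving pseudoinverses. A strong convexity lemma and Banach's fixed-point theorem then carry the error to the gain and the cost. For systems without multiplicative noise there are also arguments based on a differential equation [6] and on the frequency domain [7].

We instead use the fact that the covariance error is bounded in the semidefinite order, which minimization over the input preserves. It is then enough to find an order interval that value iteration cannot leave. The two remainder estimates take a few lines each, and none of the tools of [1] just listed is needed.

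Several ingredients are classical. Monotone iteration and comparison are standard for matrix equations [8], [9]. The cost difference formula is that of [10], and gains are compared through their normal equations in [7]. The division into three theorems, the constants and the scalar condition (6) come from [1]. The direct proof of the rate combines relaxed dynamic programming [11] with Tukey's observation [12] that inexact weights cause only a second-order loss, a form of the Kantorovich inequality. Our contribution is the short argument assembled from these ideas. The only control result quoted without proof is the solution of the nominal LQR problem.

Section II sets up the problem and Section III states the results. Section IV contains three elementary lemmas. Sections V, VI and VII treat the Riccati solution, the controller and the cost, and Section VIII concludes.

### A. Notation

We write $\mathbb S^n$ for the symmetric matrices of order $n$ and $\preceq$ for their semidefinite order. The symbol $\lVert\cdot\rVert$ denotes the spectral norm, and also the norm it induces on linear maps. We abbreviate $-Y\preceq X\preceq Y$ to $\pm X\preceq Y$. This relation implies $\lVert X\rVert\le\lVert Y\rVert$. A linear map is *positive* if it preserves $\preceq$. An example is $X\mapsto Y\otimes X$ for $Y\succeq0$.

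## II. PROBLEM STATEMENT

### A. LQR for systems with multiplicative noise

Consider the dynamics
$$x_{k+1}=A(w_k)x_k+B(w_k)u_k,\tag{1}$$
where $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$, $A(w)=A_0+\sum_{i=1}^{n_w}w^{(i)}A_i$ and $B(w)=B_0+\sum_{i=1}^{n_w}w^{(i)}B_i$. The $w_k$ are i.i.d. with mean zero and covariance $\Sigma$, and we put $\Sigma_0=\operatorname{diag}(1,\Sigma)$. Given $Q,R\succ0$, the feedback $u_k=Kx_k$ has cost
$$J_K(x_0)=\mathbb E\sum_{k\ge0}x_k^\top(Q+K^\top RK)x_k.$$

Let $\mathbf A$ and $\mathbf B$ be the vertical stacks of $A_0,\dots,A_{n_w}$ and $B_0,\dots,B_{n_w}$, and let $\mathbf A_K=\mathbf A+\mathbf BK$. A superscript $\#$ on a stack transposes each of its blocks. The maps
$$\mathcal F_K(P)=\mathbf A_K^\top(\Sigma_0\otimes P)\mathbf A_K,\qquad \mathcal F_K^\#(X)=\mathbf A_K^{\#\top}(\Sigma_0\otimes X)\mathbf A_K^\#$$
are positive and adjoint to each other. In closed loop,
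$$\mathbb E[x_{k+1}^\top Px_{k+1}\mid x_k]=x_k^\top\mathcal F_K(P)x_k,\qquad \mathbb E[x_kx_k^\top]=(\mathcal F_K^\#)^k(x_0x_0^\top).\tag{2}$$
The loop is *mean square stable* (m.s.s.) if $\mathbb E[x_kx_k^\top]\to0$ for every $x_0$. Equivalently, the powers of either map tend to zero.

For a weight $W\succeq0$ define
$$C_W(K)=K^\top RK+\mathbf A_K^\top W\mathbf A_K,\qquad M_W=R+\mathbf B^\top W\mathbf B,$$
$$K_W=-M_W^{-1}\mathbf B^\top W\mathbf A,\qquad \Psi(W)=C_W(K_W)\succeq0.$$
Completing the square gives
$$C_W(K)=\Psi(W)+(K-K_W)^\top M_W(K-K_W)\succeq\Psi(W).\tag{3}$$
In this notation the standard solution of the LQR problem reads as follows [13, Proposition 3].

**Proposition II.1 (LQR control synthesis).** *If some gain renders (1) m.s.s., then the Riccati equation*
$$P=Q+\Psi(\Sigma_0\otimes P)\tag{4}$$
*has a solution $P^\star\succeq0$. With $W^\star=\Sigma_0\otimes P^\star$, the gain $K^\star=K_{W^\star}$ is optimal, renders (1) m.s.s., and has cost $J_{K^\star}(x_0)=x_0^\top P^\star x_0$.*

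We suppose throughout that (1) is stabilizable in this sense. The designer knows only an estimate of $\Sigma_0$, computed from $N$ samples.

**Assumption II.2.** The estimate $\hat\Sigma_0\succeq0$ satisfies
$$\pm(\hat\Sigma_0-\Sigma_0)\preceq\alpha\Sigma_0,\qquad 0\le\alpha=\mathcal O(1/\sqrt N).\tag{5}$$

This is the assumption of [1], with $\alpha$ the larger in modulus of its two one-sided constants.

## III. MAIN RESULT

Replacing $\Sigma_0$ by its estimate in (4) gives the map
$$\hat\Gamma(P)=Q+\Psi(\hat\Sigma_0\otimes P),\qquad P\succeq0.$$
A fixed point $\hat P\succeq0$ defines the weight $\hat W=\hat\Sigma_0\otimes\hat P$ and the *empirical controller* $\hat K=K_{\hat W}$. We call the empirical problem *well posed* if there is exactly one such fixed point and $\hat K$ stabilizes the estimated model.

Write $\mathbf A_\star,\mathcal F_\star,\mathcal F_\star^\#$ for $\mathbf A_K,\mathcal F_K,\mathcal F_K^\#$ at $K=K^\star$. Let $\mathbf S=\mathbf BR^{-1}\mathbf B^\top$ and
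$$\mathcal F(P)=\mathbf A^\top(\Sigma_0\otimes P)\mathbf A,\quad \mathcal G(P)=\mathbf B^\top(\Sigma_0\otimes P)\mathbf B,\quad \mathcal G^\#(X)=\mathbf B^{\#\top}(\Sigma_0\otimes X)\mathbf B^\#.$$

**Table I. The constants of [1]**

| Sensitivities | Offsets and other constants |
|---|---|
| $\kappa_{\mathcal F}=\lVert\mathcal F\rVert$ | $\eta_{\mathcal F}=\lVert\mathcal F(P^\star)\rVert$ |
| $\kappa_{\mathcal G}=\lVert\mathcal G\rVert$ | $\eta_{\mathcal G}=\lVert\mathcal G(P^\star)\rVert$ |
| $\kappa_{\mathcal H}=\lVert\mathbf A\rVert\lVert\mathbf B\rVert\lVert\Sigma_0\rVert$ | $\eta_{\mathcal H}=\kappa_{\mathcal H}\lVert P^\star\rVert$ |
| $\kappa_K=\kappa_{\mathcal G}\lVert K^\star\rVert+\kappa_{\mathcal H}$ | $\eta_K=\eta_{\mathcal G}\lVert K^\star\rVert+\eta_{\mathcal H}$ |
| $\kappa^\star_{\mathcal L}=\lVert(\mathrm{id}-\mathcal F_\star)^{-1}\rVert^{-1}$ | $\kappa_{\mathcal R_0}=\lVert\mathbf A_\star\rVert^2\lVert\mathbf S\rVert\lVert\Sigma_0\rVert^2$ |
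| $\kappa^\#_{\mathcal L}=\lVert(\mathrm{id}-\mathcal F^\#_\star)^{-1}\rVert^{-1}$ | $\bar\eta_{\mathcal G}=\lVert R+\mathcal G(P^\star)\rVert$ |
| $\kappa^\#_{\mathcal G}=\lVert\mathcal G^\#\rVert$ | $\mu_R=\lambda_{\min}(R)$ |
| $\kappa^\#_{\mathcal H}=\lVert\mathbf A_\star^\#\rVert\lVert\mathbf B^\#\rVert\lVert\Sigma_0\rVert$ | $\bar n=\min(n_x,n_u)$ |

The table printed in [1] omits the star in $\kappa_{\mathcal H}^\#$. We use the value from the proof of its Lemma VII.1, which agrees with the operator defined in the same row of that table.

**Theorem III.1 (Riccati Perturbation).** *Let $\epsilon_P\ge0$ satisfy*
$$\alpha(\eta_{\mathcal F}+\kappa_{\mathcal F}\epsilon_P)+\kappa_{\mathcal R_0}\epsilon_P^2\le\kappa^\star_{\mathcal L}\epsilon_P.\tag{6}$$
*Then the empirical problem is well posed and $\lVert\hat P-P^\star\rVert\le\epsilon_P$. In particular, if*
$$\alpha\le\frac{2\eta_{\mathcal F}\kappa_{\mathcal R_0}+\kappa_{\mathcal F}\kappa^\star_{\mathcal L}-2\sqrt{\eta_{\mathcal F}\kappa_{\mathcal R_0}(\eta_{\mathcal F}\kappa_{\mathcal R_0}+\kappa_{\mathcal F}\kappa^\star_{\mathcal L})}}{\kappa_{\mathcal F}^2},\tag{7}$$
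*one may take*
$$\epsilon_P=\frac{\kappa^\star_{\mathcal L}-\kappa_{\mathcal F}\alpha-\sqrt{(\kappa^\star_{\mathcal L}-\kappa_{\mathcal F}\alpha)^2-4\eta_{\mathcal F}\kappa_{\mathcal R_0}\alpha}}{2\kappa_{\mathcal R_0}}.\tag{8}$$

The proof is in Section V. The further hypothesis of [1], that $\epsilon_P$ be smaller than $\lambda_{\min}(P^\star)$, is not required.

**Theorem III.2 (Controller Perturbation).** *For $\epsilon_P$ as in Theorem III.1,*
$$\lVert\hat K-K^\star\rVert\le\epsilon_K:=\frac{(1+\alpha)\epsilon_P\kappa_K+\alpha\eta_K}{\mu_R}.\tag{9}$$

The proof is in Section VI.

**Theorem III.3 (Suboptimality).** *For $\epsilon_K$ as in (9), let $\delta=2\kappa^\#_{\mathcal H}\epsilon_K+\kappa^\#_{\mathcal G}\epsilon_K^2$. Suppose that $\delta<\kappa^\#_{\mathcal L}$, or equivalently that*
$$\epsilon_K<\frac{\kappa^\#_{\mathcal L}}{\kappa^\#_{\mathcal H}+\sqrt{(\kappa^\#_{\mathcal H})^2+\kappa^\#_{\mathcal G}\kappa^\#_{\mathcal L}}}.\tag{10}$$
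*Then $\hat K$ renders (1) m.s.s., and*
$$J_{\hat K}(x_0)-J_{K^\star}(x_0)\le\frac{\bar n\epsilon_K^2\bar\eta_{\mathcal G}\lVert x_0\rVert^2}{\kappa^\#_{\mathcal L}-\delta}=\frac{\bar n\epsilon_K^2\bar\eta_{\mathcal G}\lVert x_0\rVert^2}{\kappa^\#_{\mathcal L}}\left[1+\frac{\delta}{\kappa^\#_{\mathcal L}-\delta}\right].\tag{11}$$

The proof is in Section VII.

**Corollary III.4 (Suboptimality bound).** *For all sufficiently large $N$, the controller $\hat K$ exists, renders (1) m.s.s., and satisfies $J_{\hat K}(x_0)-J_{K^\star}(x_0)=\mathcal O(1/N)$.*

*Proof.* The choice $\epsilon_P=2\eta_{\mathcal F}\alpha/\kappa^\star_{\mathcal L}$ satisfies (6) once $\alpha\kappa_{\mathcal F}+\kappa_{\mathcal R_0}\epsilon_P\le\kappa^\star_{\mathcal L}/2$, which holds for large $N$. Then $\epsilon_K=\mathcal O(\alpha)$ and $\delta\to0$, so the bound (11) is $\mathcal O(\alpha^2)$. ∎

## IV. PRELIMINARY RESULTS

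### A. Changing the weight

The first lemma handles the error in the covariance, and the second the error in $P$. Both are consequences of (3).

**Lemma IV.1.** *Let $V,W\succeq0$ and $\theta\ge0$.*

*(i) If $W\preceq V$, then $\Psi(W)\preceq\Psi(V)$.*

*(ii) If $\pm(V-W)\preceq\theta W$, then $\pm(\Psi(V)-\Psi(W))\preceq\theta\Psi(W)$.*

*Proof.* For (i), $\Psi(W)\preceq C_W(K_V)\preceq\Psi(V)$. For (ii), $\Psi(V)\preceq C_V(K_W)\preceq(1+\theta)\Psi(W)$. If $\theta\le1$, then also $\Psi(V)\succeq(1-\theta)C_W(K_V)\succeq(1-\theta)\Psi(W)$. If $\theta>1$, the lower bound holds because $\Psi\succeq0$. ∎

**Lemma IV.2.** *Let $W\succeq0$ and $E=W-W^\star$. Then*
$$M_W(K^\star-K_W)=\mathbf B^\top E\mathbf A_\star,\tag{12}$$
$$0\preceq\Psi(W^\star)+\mathbf A_\star^\top E\mathbf A_\star-\Psi(W)\preceq\mathbf A_\star^\top E\,\mathbf S\,E\mathbf A_\star.\tag{13}$$

*Proof.* The left side of (12) equals $RK^\star+\mathbf B^\top W\mathbf A_\star$ and vanishes at $W=W^\star$, which proves (12). The middle term of (13) is $C_W(K^\star)-\Psi(W)$. By (3) and (12) it equals $\mathbf A_\star^\top E\mathbf BM_W^{-1}\mathbf B^\top E\mathbf A_\star$, and $0\prec M_W^{-1}\preceq R^{-1}$. ∎

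### B. Lyapunov certificates

We use Lyapunov's theorem in the following form.

**Lemma IV.3.** *Let $\mathcal T$ be a positive linear map on $\mathbb S^n$.*

*(i) If $Z\succeq0$ and $Z-\mathcal T(Z)\succeq dI$ with $d>0$, then $\sum_{k\ge0}\mathcal T^k(I)\preceq Z/d$ and $\mathcal T^k\to0$.*

*(ii) If $\mathcal T^k\to0$ and $\kappa=\lVert(\mathrm{id}-\mathcal T)^{-1}\rVert^{-1}$, then some $Z$ satisfies $0\preceq Z\preceq I$ and $Z-\mathcal T(Z)=\kappa I$.*

*Proof.* For (i), apply $\mathcal T^k$ to the inequality and telescope. Convergence to zero follows from $\pm\mathcal T^k(X)\preceq\lVert X\rVert\mathcal T^k(I)$. For (ii), take $Z=\kappa(\mathrm{id}-\mathcal T)^{-1}(I)=\kappa\sum_k\mathcal T^k(I)$. ∎

## V. RICCATI PERTURBATION

We locate $\hat P$ by confining value iteration to a set of the form
$$\mathcal D(Y)=\{P\succeq0:\ \pm(P-P^\star)\preceq Y\},\qquad Y\succeq0.$$

**Lemma V.1.** *If $\hat\Gamma$ maps $\mathcal D(Y)$ into itself, then the empirical problem is well posed and $\hat P\in\mathcal D(Y)$.*

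*Proof.* Iterate $\hat\Gamma$ from $P^\star+Y$, the greatest element of $\mathcal D(Y)$. The first step is nonincreasing, and by Lemma IV.1(i) so is every later step. The iterates are bounded below by $0$ and $\hat\Gamma$ is continuous, so they converge to a fixed point $\hat P\in\mathcal D(Y)$.

Let $\mathcal T(X)=\mathbf A_{\hat K}^\top(\hat\Sigma_0\otimes X)\mathbf A_{\hat K}$. Since $\hat P-\mathcal T(\hat P)\succeq Q\succ0$, Lemma IV.3(i) gives $\mathcal T^k\to0$, which is stability of the estimated model. By (3), any fixed point $P\succeq0$ satisfies $P-\hat P\preceq\mathcal T(P-\hat P)$. Iterating gives $P\preceq\hat P$, and exchanging the two fixed points gives equality. ∎

*Proof of Theorem III.1.* By Lemma IV.3(ii), choose $0\preceq Z\preceq I$ with $Z=\mathcal F_\star(Z)+\kappa^\star_{\mathcal L}I$. Let $P=P^\star+\Delta\in\mathcal D(\epsilon_PZ)$, so that $\lVert\Delta\rVert\le\epsilon_P$, and put $W=\Sigma_0\otimes P$. By (4),
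$$\hat\Gamma(P)-P^\star=\mathcal F_\star(\Delta)+\big[\Psi(\hat\Sigma_0\otimes P)-\Psi(W)\big]+\big[\Psi(W)-\Psi(W^\star)-\mathcal F_\star(\Delta)\big].$$

Since $P\succeq0$, (5) gives $\pm(\hat\Sigma_0\otimes P-W)\preceq\alpha W$. Also $\Psi(W)\preceq C_W(0)=\mathcal F(P)$. By Lemma IV.1(ii), the first bracket therefore has norm at most $\alpha(\eta_{\mathcal F}+\kappa_{\mathcal F}\epsilon_P)$. By (13) with $E=\Sigma_0\otimes\Delta$, the second has norm at most $\kappa_{\mathcal R_0}\epsilon_P^2$. Positivity of $\mathcal F_\star$ and (6) now give
$$\pm(\hat\Gamma(P)-P^\star)\preceq\epsilon_P\mathcal F_\star(Z)+\epsilon_P\kappa^\star_{\mathcal L}I=\epsilon_PZ.$$
As $\hat\Gamma(P)\succeq0$ always holds, Lemma V.1 applies, and $\pm(\hat P-P^\star)\preceq\epsilon_PZ\preceq\epsilon_PI$.

For the last claim, regard the radicand in (8) as a quadratic in $\alpha$. Its roots are positive with product $(\kappa^\star_{\mathcal L}/\kappa_{\mathcal F})^2$, and the smaller one is the right side of (7). Under (7), both the radicand and $\kappa^\star_{\mathcal L}-\kappa_{\mathcal F}\alpha$ are thus nonnegative. Hence (8) is nonnegative and satisfies (6) with equality. ∎

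## VI. CONTROLLER PERTURBATION

By (12), the error in the gain is controlled by the error in the weight. We have
$$\hat\Sigma_0\otimes P-W^\star=(\hat\Sigma_0-\Sigma_0)\otimes P^\star+\hat\Sigma_0\otimes(P-P^\star).$$
Assumption II.2 therefore gives, for every $P\in\mathcal D(Y)$,
$$\pm(\hat\Sigma_0\otimes P-W^\star)\preceq\Sigma_0\otimes\big(\alpha P^\star+(1+\alpha)Y\big).\tag{14}$$

*Proof of Theorem III.2.* Let $E=\hat W-W^\star$. From (14) with $Y=\epsilon_PI$,
$$\lVert\mathbf B^\top E\mathbf B\rVert\le\alpha\eta_{\mathcal G}+(1+\alpha)\epsilon_P\kappa_{\mathcal G},\qquad \lVert\mathbf B^\top E\mathbf A\rVert\le\alpha\eta_{\mathcal H}+(1+\alpha)\epsilon_P\kappa_{\mathcal H}.$$
From (12) and $M_{\hat W}\succeq\mu_RI$,
$$\mu_R\lVert\hat K-K^\star\rVert\le\lVert\mathbf B^\top E\mathbf B\rVert\lVert K^\star\rVert+\lVert\mathbf B^\top E\mathbf A\rVert.$$
Substitution gives (9). ∎

## VII. SUBOPTIMALITY

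Let $\Delta K=\hat K-K^\star$. By (3), the loss from using $\hat K$ for a single step is
$$D:=C_{W^\star}(\hat K)-\Psi(W^\star)=\Delta K^\top(R+\mathcal G(P^\star))\Delta K\succeq0.$$
By (4), $Q+\hat K^\top R\hat K-D=P^\star-\mathcal F_{\hat K}(P^\star)$. We evaluate this along the true system with $u_k=\hat Kx_k$ and telescope using (2). For every horizon $T$, with no stability assumed,
$$\sum_{k<T}\mathbb E\big[x_k^\top(Q+\hat K^\top R\hat K-D)x_k\big]\le x_0^\top P^\star x_0=J_{K^\star}(x_0).\tag{15}$$

### A. The explicit bound

We show that a Lyapunov certificate for $K^\star$ also serves for $\hat K$.

*Proof of Theorem III.3.* By Lemma IV.3(ii), choose $0\preceq Z\preceq I$ with $Z-\mathcal F_\star^\#(Z)=\kappa^\#_{\mathcal L}I$. Since $\mathbf A_{\hat K}^\#=\mathbf A_\star^\#+(I\otimes\Delta K^\top)\mathbf B^\#$,
$$\mathcal F^\#_{\hat K}(Z)-\mathcal F^\#_\star(Z)=H+H^\top+\mathcal G^\#(\Delta KZ\Delta K^\top),\qquad H=\mathbf B^{\#\top}(\Sigma_0\otimes\Delta KZ)\mathbf A_\star^\#.$$
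This difference has norm at most $\delta$, so $Z-\mathcal F^\#_{\hat K}(Z)\succeq(\kappa^\#_{\mathcal L}-\delta)I$. By Lemma IV.3(i) the closed loop is m.s.s. Together with (2) and $x_0x_0^\top\preceq\lVert x_0\rVert^2I$, the same lemma gives
$$\sum_{k\ge0}\mathbb E[x_kx_k^\top]\preceq\frac{\lVert x_0\rVert^2}{\kappa^\#_{\mathcal L}-\delta}\,I.$$
Letting $T\to\infty$ in (15), we obtain
$$J_{\hat K}(x_0)-J_{K^\star}(x_0)\le\sum_{k\ge0}\mathbb E[x_k^\top Dx_k]\le\frac{\lVert x_0\rVert^2\operatorname{tr}D}{\kappa^\#_{\mathcal L}-\delta}.$$
The matrix $D$ has rank at most $\bar n$ and norm at most $\bar\eta_{\mathcal G}\epsilon_K^2$, which proves (11). ∎

All the results of Section III are now proved.

### B. A direct route to the rate

If only Corollary III.4 is wanted, the errors can be kept relative throughout. The following proof uses neither Table I nor Theorems III.1–III.3.

**Proposition VII.1.** *Let $P^\star\preceq cQ$ and $4c^3\alpha^2<1$. Then the empirical problem is well posed, $\hat K$ renders (1) m.s.s., and*
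$$J_{\hat K}(x_0)\le\frac{J_{K^\star}(x_0)}{1-4c^3\alpha^2}.$$

*Proof.* Since $P^\star\succeq Q$, we have $c\ge1$. Put $\theta=2c\alpha$ and $\rho=\theta-2\alpha$, so that $c\theta^2<1$ and $0\le\rho\le\theta<1$. For $P\in\mathcal D(\rho P^\star)$, (14) gives
$$\pm(\hat\Sigma_0\otimes P-W^\star)\preceq(\alpha+\rho+\alpha\rho)W^\star\preceq\theta W^\star.$$
By Lemma IV.1(ii), $\pm(\hat\Gamma(P)-P^\star)\preceq\theta(P^\star-Q)\preceq\rho P^\star$. Lemma V.1 yields well-posedness and $\pm(\hat W-W^\star)\preceq\theta W^\star$.

Fix $x$, and let $U=\operatorname{diag}(R,W^\star)$, $\hat U=\operatorname{diag}(R,\hat W)$ and $|z|^2=z^\top Uz$. On the affine space $\{(u,\mathbf Ax+\mathbf Bu):u\in\mathbb R^{n_u}\}$, the quadratic forms of $U$ and $\hat U$ are minimized at $z^\star=(K^\star x,\mathbf A_\star x)$ and $\hat z=(\hat Kx,\mathbf A_{\hat K}x)$ respectively. Hence $e=\hat z-z^\star$ satisfies $e^\top Uz^\star=e^\top\hat U\hat z=0$.

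Because $\pm(U-\hat U)\preceq\theta U$, we can write $U-\hat U=U^{1/2}LU^{1/2}$ with $\lVert L\rVert\le\theta$. It follows that
$$|e|^2=e^\top(U-\hat U)\hat z\le\theta|e||\hat z|,\qquad\text{so}\qquad |z^\star|^2=|\hat z|^2-|e|^2\ge(1-\theta^2)|\hat z|^2.$$
As $x$ was arbitrary, $(1-\theta^2)C_{W^\star}(\hat K)\preceq\Psi(W^\star)=P^\star-Q$. Using $c\theta^2<1$, we get
$$D\preceq\frac{\theta^2(c-1)}{1-\theta^2}\,Q\preceq c\theta^2Q.$$
Now (15) gives $(1-c\theta^2)J_{\hat K}(x_0)\le J_{K^\star}(x_0)$. The cost is finite for every $x_0$ and $Q\succ0$, so the closed loop is m.s.s. ∎

## VIII. CONCLUSIONS AND FUTURE WORKS

The Riccati, controller and suboptimality bounds of [1] all follow from the least-squares identity (3), monotone value iteration and two Lyapunov certificates. Value iteration preserves positive semidefiniteness automatically, which is why no condition on $\lambda_{\min}(P^\star)$ appears.

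The argument uses only (5), so it covers any estimator with that property, including covariances inflated for robustness. We have not optimized the power of $c$ in Proposition VII.1. Finding its best value and treating partial observations are natural next questions.
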